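# Sharp Exploration Bounds for Convex Q-learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex Q-learning replaces the Bellman equation with a convex program whose constraints are collected along one trajectory. Lu, Mehta, Meyn and Neu proved that the constraint region is eventually bounded if the long-run covariance of the $d$ basis functions has full rank. This paper determines what kind of exploration is needed, and for how long. There are three main results: (i) The covariance condition is replaced by a weaker one. For stationary ergodic data it says that an exploration index $p$ is positive, and it is necessary as well as sufficient. (ii) With high probability, the region is bounded once the trajectory has passed through $(1+o(1))d/p$ independent samples. No moment, conditioning or general position assumption is needed, and the policy may depend on the past. The constant 1 is optimal, and for $p$ near 1 the bound also gives the correct second-order term $\log d$. (iii) With a number of samples linear in $d$, the radius of the region admits a bound with no explicit dependence on $d$.

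## 1 Introduction

The linear programming (LP) approach to optimal control goes back to Manne [11]. Convex Q-learning [8] is a model-free version, in which the Bellman inequality is imposed only on observed transitions. Since most constraints are then missing, the program may be unbounded. This is a principal obstacle to using such methods in high dimension [4, 12].

The basic positive result is due to Lu, Mehta, Meyn and Neu [9, Thm. 2.2]. They assume that the empirical first and second moments of the basis converge along the trajectory. If the limiting covariance $\Sigma^\psi$ has full rank, they conclude that the constraint region is bounded for all sufficiently long time horizons.

Algebraic conditions on the sample path are given in [7] for a continuous-time model. For discounted Markov decision processes, [10, Prop. 2.4] shows that a steady-state constraint set is compact if the basis is not confined to a half-space. The papers [4, 12] fix the data and characterize the objectives for which the LP has a finite value. It is stressed in [12] that the covariance condition gives no guarantee for finite samples. Two questions remain:

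**(i)** Which property of the steady state is equivalent to boundedness?

**(ii)** How long must the trajectory be?

We adopt the deterministic model of [9],
$$x(k+1)=\mathrm F(x(k),u(k)),\qquad k\ge0 .$$
The state space $\mathsf X$ is a closed subset of Euclidean space, and $u(k)$ lies in a subset $\mathsf U(x(k))$ of a finite set $\mathsf U$. The input may be random. We write $z=(x,u)$, and $\mathsf Z$ for the set of admissible pairs. The cost $c\colon\mathsf Z\to\mathbb R_+$ and the basis $\psi\colon\mathsf Z\to\mathbb R^d$ vanish at an equilibrium $z^e$. All maps are Borel measurable.

The contributions are organized as follows.

**(i)** Thm. 2.1 contains the theorem of [9] and answers the first question. In the stationary case it also gives a bound on the region that is uniform in the time horizon.

**(ii)** Thm. 2.4 is the main result. It is an explicit bound on the probability that the region is still unbounded. Under a $t$-step minorization condition with constant $\beta$, it shows that $(1+o(1))\,td/(\beta p)$ transitions suffice. To our knowledge, no bound on the required time horizon was previously available.

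**(iii)** Prop. 2.7 is a finite-sample form of the covariance condition. Thm. 2.8 bounds the radius of the region, and applies to contracting systems with a continuous state.

**(iv)** Section 3 verifies the assumptions in examples, and shows that Thm. 2.4 is sharp.

The proofs build on two earlier arguments. Cover [3] counted the orderings of points in general position that a linear functional can induce, using a recursion of deletion–restriction type (see also [16]). Lemma 2.5 extends this recursion to allow ties and the minimum over inputs in the Bellman inequality. Lemma 2.6 adapts a recursion of Hayakawa, Lyons and Oberhauser [6, Prop. 10], using the count of support constraints from scenario optimization [1].

Arguments like those of [6] require independent constraints. These can be obtained from disjoint pairs of samples, which gives the right order $d/p$ but loses a factor of four. We take that route only in Section 2.3.

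## 2 Convex Q-learning

For $\theta\in\mathbb R^d$, let $Q^\theta=\theta^\top\psi$ and $\underline Q^\theta(x)=\min_{u\in\mathsf U(x)}Q^\theta(x,u)$. The temporal difference is
$$\mathcal D_{k+1}(\theta)=-Q^\theta(z(k))+c(z(k))+\underline Q^\theta(x(k+1)).$$
Given a tolerance $\mathrm{Tol}\ge0$, convex Q-learning minimizes a convex objective over the constraint region
$$\Theta_N=\Big\{\theta:\ \frac1N\sum_{k=0}^{N-1}[\mathcal D_{k+1}(\theta)]_-\le \mathrm{Tol}\Big\},$$
where $[a]_\pm=\max(0,\pm a)$. This region always contains the origin. Our interest is in the *exploration time*
$$T=\inf\{N\ge1:\ \Theta_N\text{ is bounded}\}.$$
Throughout, $\|\cdot\|$ is an arbitrary norm on $\mathbb R^d$, with dual norm $\|\cdot\|_*$.

### 2.1 An exact condition for boundedness

To each direction $v\in\mathbb R^d$ and each $z=(x,u)$ we associate the interval
$$I^v(z)=[\,\underline Q^v(x),\,Q^v(z)\,].$$
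For a probability measure $\nu$ on $\mathsf Z$ and $r\ge0$, define
$$p_r(\nu)=1-\sup_{\|v\|=1,\ y\in\mathbb R}\ \nu\{z:\ I^v(z)\subset[y-r,y+r]\}.\tag{1}$$
This is a small-ball constant in the spirit of [13]. The *exploration index* is $p(\nu)=p_0(\nu)$. It does not depend on the norm, and it is unchanged by an invertible linear transformation of the basis.

**Theorem 2.1.**

(i) *Consider any trajectory with $\liminf_k\|\psi(z(k))\|_*<\infty$. Suppose there is no $v\ne0$ for which $\underline Q^v(x(k))$ and $Q^v(z(k))$ converge to a common finite limit. Then $\Theta_N$ is bounded for all large $N$. Both hypotheses hold under the assumptions of [9, Thm. 2.2].*

(ii) *Suppose $\{z(k)\}$ is stationary and ergodic, with marginal $\varpi$. If $p(\varpi)=0$, then almost surely $\Theta_N$ is unbounded for every $N$. If $p(\varpi)>0$, there is a deterministic $R<\infty$ such that almost surely $\Theta_N\subset\{\|\theta\|\le R\}$ for all large $N$.*

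The proof uses two lemmas. All lemmas are proved in the Appendix. For a finite sequence $z_i=(x_i,u_i)$, define the polyhedral cone
$$K(z_1,\dots,z_n)=\{v:\ Q^v(z_i)\le\underline Q^v(x_j)\ \text{ for all } i<j\},$$
and put $K_N=K(z(0),\dots,z(N))$. Thus $v\in K_N$ when the intervals $I^v(z(k))$ are ordered from left to right.

Denote $e_k(\theta)=[Q^\theta(z(k))-\underline Q^\theta(x(k+1))]_+$. Since $c\ge0$ and $\underline Q^\theta(x)\le Q^\theta(z)$, we have
$$e_k(\theta)-c(z(k))\le[\mathcal D_{k+1}(\theta)]_-\le e_k(\theta),\tag{2}$$
$$Q^\theta(z(i))-\underline Q^\theta(x(j))\le\sum_{k=i}^{j-1}e_k(\theta),\qquad i<j.\tag{3}$$

**Lemma 2.2.** *$\Theta_N$ is bounded if and only if $K_N=\{0\}$. In that case $\sum_{k<N}e_k(\theta)\ge\eta\|\theta\|$ for some $\eta>0$ and all $\theta$.*

One implication is contained in the proof of [9, Lemma 2.3]. The cones $K_N$ decrease with $N$, so $\Theta_N$ is bounded for every $N\ge T$.

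**Lemma 2.3.** *For $r=0$ the supremum in (1) is attained. Moreover, $p_r(\nu)\uparrow p(\nu)$ as $r\downarrow0$.*

**Proof of Thm. 2.1.** (i) If the conclusion fails, then by Lemma 2.2 and compactness some unit vector $v$ lies in every $K_N$. Hence
$$Q^v(z(0))\le\underline Q^v(x(1))\le Q^v(z(1))\le\underline Q^v(x(2))\le\cdots .$$
This sequence has a bounded subsequence, so it converges, contrary to the hypothesis.

Under the assumptions of [9], the averages of $\|\psi(z(k))\|_*^2$ are bounded, which gives the first hypothesis. If $Q^v(z(k))\to y$, then $v^\top\Sigma^\psi v=y^2-y^2=0$, which gives the second.

(ii) If $p(\varpi)=0$, Lemma 2.3 provides $v\ne0$ and $y$ such that almost surely $I^v(z(k))=\{y\}$ for all $k$. Then $v\in K_N$ for every $N$.

Now suppose $p(\varpi)>0$, and choose $r>0$ with $p_r(\varpi)>0$. The endpoints of $I^v(z)$ are Lipschitz in $v$ with constant $\Lambda(z)=\max_{u'\in\mathsf U(x)}\|\psi(x,u')\|_*$. Choose $M>0$ with $\varpi\{\Lambda>M\}<p_r(\varpi)$. Let $v'$ range over a countable dense set of unit vectors, and $y'$ over the rationals. Each set
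$$E(v',y')=\{z:\ \Lambda(z)\le M,\ \ I^{v'}(z)\not\subset[y'-r,y'+r]\}$$
has positive measure, so almost surely all of them are visited infinitely often.

Suppose both endpoints of $I^v(z(k))$ converged to $y$, for some unit vector $v$. Taking $\|v-v'\|\le r/(3M)$ and $|y-y'|\le r/3$, the set $E(v',y')$ would be visited only finitely often. Hence both hypotheses of (i) hold, and $T<\infty$ almost surely.

By Lemma 2.2 and (2), there are then constants $n,\eta,b>0$ such that the events
$$E_k=\Big\{\sum_{l=k}^{k+n-1}[\mathcal D_{l+1}(\theta)]_-\ge\eta\|\theta\|-b\ \text{ for all }\theta\Big\}$$
have a common probability $\alpha>0$. By the ergodic theorem, for large $N$ at least $\alpha N/2$ of $E_0,\dots,E_{N-n}$ occur. Each time index belongs to at most $n$ of the corresponding windows. Hence $\theta\in\Theta_N$ implies $\frac{\alpha N}2(\eta\|\theta\|-b)\le nN\,\mathrm{Tol}$, and we may take $R=(b+2n\,\mathrm{Tol}/\alpha)/\eta$. ∎

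**Comparison with the covariance.** Suppose $\psi$ has covariance $\Sigma$ under $\nu$. By Lemma 2.3, $\Sigma>0$ implies $p(\nu)>0$.

The converse holds if $\nu$ gives every admissible input positive conditional probability. In that case $Q^v=y$ a.e. forces $\underline Q^v=y$ a.e. The converse fails in general. If $\mathsf U(x)=\{-1,0,1\}$, $\psi(x,u)=u$ and $u(k)\equiv0$, then $\Sigma=0$, while $p=1$ and $T=1$.

Fourth moments give a quantitative comparison. Suppose $\Sigma>0$, and that $Q^v$ has kurtosis at most $\kappa$ under $\nu$ for every $v\neq0$. For independent copies $Y,Y'$ of $Q^v$, Cauchy–Schwarz applied to $(Y-Y')^2$ gives $\mathsf P\{Y\ne Y'\}\ge2/(\kappa+3)$. Since $\mathsf P\{Y\ne Y'\}\le2\mathsf P\{Y\ne y\}$ for every $y$, we obtain $p(\nu)\ge1/(\kappa+3)$.

### 2.2 The exploration time

Long-run averages alone cannot bound $T$: a trajectory may rest at $z^e$ for any length of time before it begins to explore. We measure progress by the number of independent samples that the trajectory contains.

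**Assumption $(\mathrm A_\varepsilon)$.** On a possibly enlarged probability space, there are random integers $0\le\tau_1<\tau_2<\cdots$ and i.i.d. pairs $Z_j=(X_j,U_j)$ with law $\nu$, such that for all $j$ and $v$,
$$|Q^v(z(\tau_j))-Q^v(Z_j)|\le\varepsilon\|v\|,\qquad|\underline Q^v(x(\tau_j))-\underline Q^v(X_j)|\le\varepsilon\|v\|.$$

The times $\tau_j$ appear only in the analysis. The trajectory need not be stationary or Markov. Write $h_n=\sum_{k=1}^n1/k$.

**Theorem 2.4.** *Suppose $(\mathrm A_0)$ holds, and let $p=p(\nu)$. For all $n\ge1$ and $0<s\le1$,*
$$\mathsf P\{T>\tau_n\}\ \le\ 2s^{1-d}\prod_{k=1}^n\Big[1-p(1-s)\Big(1-\frac1k\Big)\Big].\tag{4}$$
*In particular, let $0<\delta<1$ and $\ell=\log(2/\delta)$. With probability at least $1-\delta$, the region $\Theta_N$ is bounded for every $N\ge\tau_n$, provided*
$$n-h_n\ \ge\ \frac{d+\sqrt{2d\ell}+\ell}{p}.\tag{5}$$

The constraints defining $K(Z_1,\dots,Z_n)$ are dependent. The proof replaces them with conditionally independent constraints, at the cost of $h_n$ samples on average.

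We need the following construction. Let $A\subset\mathbb R^d$ be an affine set. Let $(H_l,G_l)$ be pairs indexed by a finite set $J$ of integers, where $H_l$ is a linear subspace of codimension at most one and $G_l$ is a closed convex polyhedron. Call $l\in J$ a *pivot* of $J$ if
$$A\cap\bigcap_{i\in J,\ i<l}H_i\ \not\subset\ H_l ,$$
and define
$$B(J)=A\cap\bigcap_{l\in J}H_l\ \cap\bigcap_{l\in J,\ l\text{ not a pivot}}G_l .\tag{6}$$

The pairs are chosen as follows. Let $S\subset\{2,\dots,n\}$ be a random set, independent of the $Z_j$, that omits each index $l\ge2$ independently with probability $1/(n-l+2)$. This is Feller's description of the cycles of a random permutation [5]. The size $|S|$ has the law of
$$W_n=\text{a sum of independent Bernoulli}(1-1/k)\text{ variables},\quad 1\le k\le n.$$
For $l\in S$, let $l^*$ be the largest positive integer below $l$ that is not in $S$, and put
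$$H_l=\{v:\ Q^v(Z_l)=Q^v(Z_{l^*})\},\qquad G_l=\{v:\ Q^v(Z_l)\le\underline Q^v(X_l)\}.\tag{7}$$

**Lemma 2.5.** *For every affine set $A$, with the pairs (7),*
$$\mathsf P\{K(Z_1,\dots,Z_n)\cap A\ne\emptyset\}\le\mathsf P\{B(S)\ne\emptyset\}.$$
*Equality holds if $\psi(x,u)$ does not depend on $u$.*

**Lemma 2.6.** *Let $A$ be a fixed affine set of dimension $D$. Suppose the random pairs $(H_l,G_l)$, $l\in J$, are independent, and that for some $p\in[0,1]$,*
$$\mathsf P\{v\in H_l\cap G_l\}\le1-p\qquad\text{for all } v\in A,\ l\in J.$$
*Then for $0<s\le1$,*
$$\mathsf P\{B(J)\ne\emptyset\}\le s^{-D}\,[1-p(1-s)]^{|J|}.$$

**Proof of Thm. 2.4.** We may assume $n\ge2$. Write $K=K(Z_1,\dots,Z_n)$. Under $(\mathrm A_0)$ we have $K_{\tau_n}\subset K$, so $T>\tau_n$ implies $K\ne\{0\}$.

Let $w$ be an independent standard Gaussian vector, and put $A_w=\{v:w^\top v=1\}$. A fixed non-zero cone meets $A_w$ with probability at least $1/2$. Hence
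$$\mathsf P\{T>\tau_n\}\le2\,\mathsf P\{K\cap A_w\ne\emptyset\}.$$

Fix $w\neq0$ and apply Lemma 2.5 with $A=A_w$. Conditionally on $S$ and $\{Z_l:l\notin S\}$, the pairs (7) are independent. Moreover, $v\in H_l\cap G_l$ means that $I^v(Z_l)$ is the single point $Q^v(Z_{l^*})$. Since $0\notin A_w$, this has conditional probability at most $1-p$ for each $v\in A_w$. Lemma 2.6 with $D=d-1$ now gives
$$\mathsf P\{T>\tau_n\}\le2s^{1-d}\,\mathsf E\big[(1-p(1-s))^{W_n}\big],$$
which is (4).

The right side of (4) is at most $2s^{-d}\exp(-(1-s)p(n-h_n))$. Put $a=\sqrt{2\ell/d}$, and choose $1/s=1+a+a^2/2\le e^a$. Condition (5) reads $p(n-h_n)\ge d/s$. The bound is then at most $2\exp(da-d(1/s-1))=2e^{-\ell}=\delta$. ∎

### 2.3 Sample covariance and radius

Thm. 2.4 is a worst-case bound for a given index $p$. The next result adapts to the observed trajectory. It shows that $O(d)$ samples on either side of a window turn a rank condition on that window into boundedness, however small $p$ may be. For $k_1<k_2$, define
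$$\mathcal L[k_1,k_2]=\{v:\ I^v(z(k))=\{Q^v(z(k_1))\}\ \text{ for } k_1<k\le k_2\}.$$

**Proposition 2.7.** *Suppose $(\mathrm A_0)$ holds, $m\ge1$ and $n\ge2m$. With probability at least $1-3^d(2/3)^m$,*
$$\mathcal L[0,N]\subset K_N\subset\mathcal L[\tau_m,\tau_{n-m+1}]\qquad\text{for all }N\ge\tau_n.$$
*Consequently, if $\widehat\Sigma$ is the sample covariance of $\{\psi(z(k)):\tau_m\le k\le\tau_{n-m+1}\}$, then*
$$\mathsf P\{T>\tau_n\}\le\mathsf P\{\widehat\Sigma\text{ is singular}\}+3^d(2/3)^m.$$

**Proof.** The first inclusion always holds. For the second we use symmetry, as in Wendel's theorem [15].

The vectors $\Delta_i=\psi(Z_{n-m+i})-\psi(Z_i)$, $1\le i\le m$, are independent and symmetric. Each set $G_i=\{v:v^\top\Delta_i\ge1\}$ therefore contains a given $v$ with probability at most $1/2$. Apply Lemma 2.6 with $A=H_i=\mathbb R^d$ and $s=1/3$. It shows that $\bigcap_iG_i$ is empty with the stated probability.

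On this event, let $v\in K_N$. If $Q^v(Z_m)<Q^v(Z_{n-m+1})$, then every $v^\top\Delta_i$ is positive, and a multiple of $v$ lies in $\bigcap_i G_i$. So the two values are equal. The ordering of the intervals then gives $v\in\mathcal L[\tau_m,\tau_{n-m+1}]$. Finally, this cone is contained in the null space of $\widehat\Sigma$. ∎

The last result bounds the size of the region, and requires only approximate independence. Denote $\bar c_N=N^{-1}\sum_{k<N}c(z(k))$.

**Theorem 2.8.** *Suppose $(\mathrm A_\varepsilon)$ holds. Let $r>0$ satisfy $r\ge8\varepsilon$ and $p_r=p_r(\nu)>0$. For each $m\ge1$, with probability at least $1-10^de^{-mp_r/16}$,*
$$\sup_{\theta\in\Theta_N}\|\theta\|\ \le\ \frac{48N}{m}\cdot\frac{\mathrm{Tol}+\bar c_N}{r\,p_r}\qquad\text{for all }N\ge\tau_{2m}.$$

The proof is given in the Appendix.

## 3 Examples

**Minorization.** Suppose that for some integer $t\ge1$, constant $\beta>0$ and probability measure $\nu$,
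$$\mathsf P\{z(it)\in\cdot\mid z(0),\dots,z((i-1)t)\}\ge\beta\,\nu(\cdot),\qquad i\ge1.\tag{8}$$
Then $(\mathrm A_0)$ follows by splitting [14]. Let $\mu_i$ be the conditional law in (8). Using independent randomization, mark the index $i$ with probability $\beta\frac{d\nu}{d\mu_i}(z(it))$. Given the trajectory up to time $(i-1)t$ and the earlier marks, the probability that $i$ is marked and $z(it)\in E$ is $\beta\nu(E)$. The marks are therefore i.i.d. Bernoulli$(\beta)$, and the marked values are i.i.d. with law $\nu$.

The resulting time $\tau_n$ has mean $tn/\beta$ and standard deviation at most $t\sqrt n/\beta$. Suppose $p=p(\nu)>0$, and fix $\eta>0$. For $n=\lceil(1+\eta/2)d/p\rceil$ we have $ph_n=O(\log d)$, uniformly in $p$. Thm. 2.4 and Chebyshev's inequality give
$$\mathsf P\Big\{T>(1+\eta)\frac{td}{\beta p}\Big\}\to0\qquad\text{as }d\to\infty,\tag{9}$$
uniformly over all models and bases satisfying (8).

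Condition (8) holds for every finite, irreducible and aperiodic chain, with $\nu$ its invariant law, $\beta=1/2$ and $t$ sufficiently large.

It also allows training policies that depend on the parameter estimates. Suppose, for example, that the state is determined by the last $t-1$ inputs, and that each input always has conditional probability at least $\alpha/|\mathsf U|$, as under an epsilon-greedy policy. Then (8) holds with $\beta=\alpha^t$, and with $\nu$ the steady-state law under uniformly random inputs.

**Contracting systems.** A deterministic system with finitely many inputs reaches only finitely many states in $t$ steps. Condition (8) is thus restrictive on a continuous state space, and this is the reason for allowing $\varepsilon>0$.

Let $\mathsf X$ be compact with diameter $\Delta$, let $\mathsf U(x)=\mathsf U$, and let the inputs be i.i.d. Suppose each $\mathrm F(\cdot,u)$ is Lipschitz with constant $\varrho<1$, and that $\|\psi(x,u)-\psi(x',u)\|_*\le L|x-x'|$. Let $\varpi$ be the invariant law of $z$.

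Put $\tau_j=jt$. To construct $X_j$, restart the system at time $(j-1)t+1$ from an independent draw of the invariant state law, and apply the actual inputs until time $jt$. The pairs $Z_j=(X_j,u(jt))$ use disjoint sets of inputs, so they are i.i.d. with law $\varpi$. Assumption $(\mathrm A_\varepsilon)$ holds with $\varepsilon=L\Delta\varrho^{t-1}$.

If $p(\varpi)>0$, choose $r>0$ with $p_r=p_r(\varpi)>0$, and take
$$t=1+\Big\lceil\frac{[\log(8L\Delta/r)]_+}{1-\varrho}\Big\rceil,\qquad m\ge\frac{16}{p_r}\Big(d\log10+\log\frac1\delta\Big),\qquad N=2mt.$$
By Thm. 2.8, with probability at least $1-\delta$ the region $\Theta_N$ has radius at most $96\,t(\mathrm{Tol}+\bar c_N)/(rp_r)$.

**Sharpness.** For an integer $M>d$, take
$$\mathsf X=\mathsf U=\{0,\dots,M\},\qquad\mathrm F(x,u)=u,\qquad\psi(x,u)=(x,x^2,\dots,x^d)^\top,$$
with $z^e=(0,0)$ and any cost. Fix $q\in(0,1]$. Let $X_0,X_1,\dots$ be i.i.d., equal to $0$ with probability $1-q$ and otherwise uniform on $\{1,\dots,M\}$.

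Let $0=\tau_0<\tau_1<\cdots$ be times independent of this sequence, and choose the input so that $x(k)=X_j$ for $\tau_j\le k<\tau_{j+1}$. Then $(\mathrm A_0)$ holds with $Z_j=(X_j,X_j)$.

**Proposition 3.1.** *In this example $q(1-d/M)\le p(\nu)\le q$, and for every $n\ge1$,*
$$\mathsf P\{T\ge\tau_n\}\ \ge\ \max\big(\mathsf P\{\mathrm{Bin}(n,q)<d\},\ \mathsf P\{W_n<d\}\big).$$

**Proof.** For $v\ne0$, the polynomial $Q^v$ takes each value at most $d$ times, which gives the lower bound on $p(\nu)$. It vanishes at $x=0$, which gives the upper bound.

Only $X_0,\dots,X_{n-1}$ are visited before time $\tau_n$. Since $\psi$ does not depend on $u$, we have $T\ge\tau_n$ whenever $K=K(Z_0,\dots,Z_{n-1})\ne\{0\}$. If fewer than $d$ of these $n$ states are non-zero, then some $v\ne0$ makes $Q^v$ vanish at all of them, and $v\in K$. This gives the binomial bound.

For the other bound, apply the equality case of Lemma 2.5 to the Gaussian hyperplane $A_w$. If $|S|<d$, the subspace $\bigcap_{l\in S}H_l$ is non-zero, so it meets $A_w$ almost surely. Hence $\mathsf P\{K\cap A_w\ne\emptyset\}\ge\mathsf P\{W_n<d\}$. ∎

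Take $M=d^2$, fix $\eta\in(0,1)$, and let $d\to\infty$.

*The leading constant.* Let $t\ge2$, and let $\tau_j/t$ be the success times of Bernoulli$(\beta)$ trials, so that (8) holds. The binomial bound with $n=\lfloor(1-\eta/2)d/q\rfloor$ shows that $T\ge(1-\eta)td/(\beta p)$ with probability tending to one. The constant in (9) is therefore optimal.

*The second-order term.* Let $q=1$, so that $1-p\le1/d$. The variable $n-W_n$ has mean $h_n$ and variance at most $h_n$. Hence $\mathsf P\{T\ge\tau_n\}\to1$ for $n=d+\lfloor(1-\eta)\log d\rfloor$.

In the other direction, the $k$th factor in (4) is at most $s+(1-s)/k+(1-p)$. The right side of (4) is therefore at most
$$2s^{\,n+1-d}\exp\big((1/s-1)h_n+n(1-p)/s\big).$$
For $n=d+\lceil(1+\eta)\log d\rceil$ and $1/s=1+\eta$, this is $O(d^{\,\eta-(1+\eta)\log(1+\eta)})$, which tends to zero. So (4) locates the true threshold $d+(1+o(1))\log d$. This agrees with Cover's count [3] for points in general position.

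## 4 Conclusion and Future Work

For stationary ergodic data, the exploration index $p$ decides whether the constraint region of convex Q-learning becomes bounded. When the trajectory contains independent samples, the same index gives the worst-case number required, $(1+o(1))d/p$.

Several questions remain. The sharp constant is proved only under $(\mathrm A_0)$, and the constants in Thm. 2.8 have not been optimized. Deterministic probing signals are covered by Thm. 2.1, but we have given no rate for them. It would also be useful to have analogous bounds for the discounted Galerkin relaxations of [10], whose constraints do not have the order structure used here.

## A Appendix

### A.1 Lemmas for Thm. 2.1

**Proof of Lemma 2.2.** The function $g=\sum_{k<N}e_k$ is continuous, non-negative and positively homogeneous. By (3), its zero set is exactly $K_N$. The upper bound in (2) gives $K_N\subset\Theta_N$, so $\Theta_N$ is unbounded if $K_N\ne\{0\}$.

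If $K_N=\{0\}$, let $\eta>0$ be the minimum of $g$ on the unit sphere. The lower bound in (2) gives $\eta\|\theta\|\le g(\theta)\le N(\mathrm{Tol}+\bar c_N)$ for all $\theta\in\Theta_N$. ∎

**Proof of Lemma 2.3.** By monotonicity, $\alpha=\lim_{r\downarrow0}(1-p_r(\nu))$ exists, and $\alpha\ge1-p(\nu)$. Both claims are immediate if $\alpha=0$.

Otherwise, choose $r_i\downarrow0$, unit vectors $v_i$ and levels $y_i$ such that the sets
$$E_i=\{z:I^{v_i}(z)\subset[y_i-r_i,y_i+r_i]\}$$
satisfy $\nu(E_i)\to\alpha$. On $E_i$ we have $\|\psi(z)\|_*\ge|y_i|-r_i$, so the sequence $\{y_i\}$ is bounded. Pass to a subsequence along which $(v_i,y_i)\to(v,y)$.

Any $z$ lying in infinitely many $E_i$ satisfies $I^v(z)=\{y\}$. Therefore
$$1-p(\nu)\ \ge\ \nu\{z:I^v(z)=\{y\}\}\ \ge\ \nu(\limsup_i E_i)\ \ge\ \alpha\ \ge\ 1-p(\nu),$$
which proves both claims. ∎

### A.2 Lemmas for Thm. 2.4

**Proof of Lemma 2.5.** First fix the values of $Z_1,\dots,Z_n$, and write
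$$a_j(v)=\underline Q^v(X_j),\qquad b_j(v)=Q^v(Z_j),\qquad H_{ij}=\{b_i=b_j\},\qquad G_j=\{a_j=b_j\}.$$
Each $b_j$ is linear, $a_j\le b_j$, and $G_j$ is a convex polyhedron.

For $J\subset\{1,\dots,n\}$ and a convex set $B$, call an ordering $(j_1,\dots,j_k)$ of $J$ *feasible in $B$* if $K(Z_{j_1},\dots,Z_{j_k})$ meets $B$. Let $\mathcal O(J,B)$ be the number of such orderings.

For a convex subset $B$ of an affine set $A'$, define the update
$$(A'_{ij},B_{ij})=\begin{cases}(A'\cap H_{ij},\ B\cap H_{ij})&\text{if }A'\not\subset H_{ij},\\[2pt](A',\ B\cap G_j)&\text{if }A'\subset H_{ij}.\end{cases}\tag{10}$$

*Step 1: inserting one sample.* We claim that for $|J|\ge2$ and $i\in J$,
$$\mathcal O(J,B)\le\mathcal O(J\setminus i,B)+\sum_{j\in J\setminus i}\mathcal O(J\setminus i,B_{ij}).\tag{11}$$

Deleting $i$ from a feasible ordering leaves a feasible ordering. Fix an ordering of $J\setminus i$ that is feasible in $B$. Let $R$ be the intersection of its cone with $B$, which is convex.

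Consider the positions at which $i$ can be inserted to give an ordering feasible in $B$. Charge the leftmost such position, if there is one, to the first term of (11). Charge each of the others to the label $j$ immediately on its left. Distinct positions are charged to distinct labels, so it suffices to show that $R\cap B_{ij}\ne\emptyset$ for each label $j$ that is charged.

The leftmost position lies before $j$, and the charged position lies after $j$. Hence there are $v,v'\in R$ with
$$b_i(v)\le a_j(v)\le b_j(v),\qquad b_j(v')\le a_i(v')\le b_i(v').$$
The segment from $v$ to $v'$ lies in $R$ and meets $H_{ij}$. This settles the first case of (10). In the second case $b_i(v)=b_j(v)$, so the first chain of inequalities gives $v\in G_j$. This proves (11).

Now suppose $\psi$ does not depend on $u$. Then $a_j=b_j$, and $B_{ij}=B\cap H_{ij}$ in both cases of (10). At least one position is feasible, as we see by sorting the values at any point of $R$. If $R$ meets $H_{ij}$, then the positions immediately before and after $j$ are both feasible, so $j$ is charged. Thus (11) is an equality.

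*Step 2: iteration.* Put $f(J,B)=\mathcal O(J,B)/|J|!$. Then (11) becomes
$$f(J,B)\le\frac1{|J|}\Big[f(J\setminus i,B)+\sum_{j\in J\setminus i}f(J\setminus i,B_{ij})\Big].\tag{12}$$

Let $\pi$ be a uniform permutation of $\{1,\dots,n\}$, independent of $S$, and put $J_l=\{\pi(l),\dots,\pi(n)\}$. Start from $(A^1,B^1)=(A,A)$. For $l\ge2$, set $(A^l,B^l)=(A^{l-1},B^{l-1})$ if $l\notin S$. If $l\in S$, obtain $(A^l,B^l)$ by applying (10) with $i=\pi(l-1)$ and $j=\pi(l)$.

Condition on $\pi(1),\dots,\pi(l-1)$ and on $S\cap\{1,\dots,l-1\}$. This determines $(A^{l-1},B^{l-1})$, $J_{l-1}$, and $J_l=J_{l-1}\setminus\pi(l-1)$. The event $\{l\notin S\}$ has conditional probability $1/(n-l+2)=1/|J_{l-1}|$. So does each event $\{l\in S,\ \pi(l)=j\}$ with $j\in J_l$. Hence (12) gives
$$\mathsf E f(J_{l-1},B^{l-1})\le\mathsf E f(J_l,B^l).$$
Since $J_n$ is a singleton, $f(J_n,B^n)=\mathbf 1\{B^n\ne\emptyset\}$. We conclude that $f(\{1,\dots,n\},A)\le\mathsf P\{B^n\ne\emptyset\}$.

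*Step 3: averaging.* Now average over the i.i.d. samples. By exchangeability, the left side becomes $\mathsf P\{K(Z_1,\dots,Z_n)\cap A\ne\emptyset\}$, and on the right side we may take $\pi$ to be the identity.

With this choice, for $l\in S$ we have $b_{l-1}=b_{l^*}$ on $A^{l-1}$, because all indices strictly between $l^*$ and $l$ belong to $S$. We may therefore replace $H_{l-1,l}$ by $H_l$ in the update. The first case of (10) then occurs exactly at the pivots of $S$, so $B^n=B(S)$.

If (11) is an equality, then so is each inequality in Steps 2 and 3. ∎

**Proof of Lemma 2.6.** Let $q_m$ be the maximum of $\mathsf P\{B(J')\ne\emptyset\}$ over subsets $J'\subset J$ of size $m$. We first show that
$$(m-D)\,q_m\le m(1-p)\,q_{m-1},\qquad 1\le m\le|J|.\tag{13}$$

When $B(J')$ is non-empty, let $v(J')$ be its unique point of least Euclidean norm, and let $P$ be the set of pivots of $J'$. Each pivot lowers the dimension by one, so the affine set $A'=A\cap\bigcap_{l\in J'}H_l$ has dimension $D-|P|$.

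Within $A'$, consider the sets $G_l$, $l\in J'\setminus P$, together with the open ball $\{v:\|v\|_2<\|v(J')\|_2\}$. They have no common point. By Helly's theorem, some subfamily of at most $D-|P|+1$ sets has no common point. This subfamily must include the ball, since $v(J')$ lies in all the other sets. Hence there is $P'\subset J'\setminus P$, with $|P|+|P'|\le D$, such that $v(J')$ is the point of least norm in $A'\cap\bigcap_{i\in P'}G_i$.

Take any $l\in J'\setminus(P\cup P')$. Since $l$ is not a pivot, removing it changes neither the pivots nor $A'$. Therefore
$$B(J')\subset B(J'\setminus l)\subset A'\cap\bigcap_{i\in P'}G_i ,$$
and so $v(J'\setminus l)=v(J')\in H_l\cap G_l$. There are at least $m-D$ such indices $l$, which gives
$$(m-D)\,\mathbf 1\{B(J')\ne\emptyset\}\le\sum_{l\in J'}\mathbf 1\{B(J'\setminus l)\ne\emptyset,\ v(J'\setminus l)\in H_l\cap G_l\}.$$
The set $B(J'\setminus l)\subset A$ is independent of $(H_l,G_l)$. Taking expectations proves (13).

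Put $g_m(s)=s^{-D}(1-p+ps)^m$. We show by induction on $m$ that $q_m\le g_m(s)$ for all $s\in(0,1]$.

If $mp\le D$, which includes $m=0$, the inequality $1-p+ps\ge s^p$ gives $g_m(s)\ge1$.

Suppose $mp>D$. If $p=1$, then (13) gives $q_m=0$. If $D=0$, it gives $q_m\le(1-p)^m\le g_m(s)$. In the remaining case, differentiation shows that $g_m$ is minimized at
$$s_m=\frac{D(1-p)}{p(m-D)}\in(0,1),\qquad\text{where}\qquad1-p+ps_m=\frac{m(1-p)}{m-D}.$$
By (13) and the induction hypothesis,
$$q_m\le(1-p+ps_m)\,g_{m-1}(s_m)=g_m(s_m)\le g_m(s).\qquad∎$$

### A.3 Proof of Thm. 2.8

Consider the independent polyhedra
$$C_j=\{v:\ Q^v(Z_{2j-1})\le\underline Q^v(X_{2j})+r\},\qquad1\le j\le m.$$
Fix $v$ with $\|v\|\ge1$. If the defining inequality holds both as written and with the two samples exchanged, then $I^v(Z_{2j})\subset[y-r,y+r]$ for $y=Q^v(Z_{2j-1})$. By (1) and homogeneity, this has probability at most $1-p_r$. By symmetry, $\mathsf P\{v\notin C_j\}\ge p_r/2$.

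Fix $w$ with $\|w\|_*=1$. Every point of $A_w=\{v:w^\top v=1\}$ has norm at least one. Let $E_w$ be the event that some $v\in A_w$ lies outside at most $mp_r/12$ of the sets $C_j$.

We bound $\mathsf P(E_w)$ by random thinning, as in [2]. Let $G_j$ equal $C_j$ or $\mathbb R^d$ according to independent fair coins. Then $\mathsf P\{v\in G_j\}\le1-p_r/4$ for $v\in A_w$. Lemma 2.6, with $H_j=\mathbb R^d$ and $s=1/2$, gives
$$\mathsf P\Big\{A_w\cap\bigcap_jG_j\ne\emptyset\Big\}\le2^de^{-mp_r/8}.$$
For samples in $E_w$, this intersection is non-empty with conditional probability at least $2^{-mp_r/12}$, since the coins need only discard the violated constraints. As $\frac18-\frac{\log2}{12}>\frac1{16}$, we obtain $\mathsf P(E_w)\le2^de^{-mp_r/16}$.

By the usual volume argument, the dual unit sphere has a $\frac12$-net $\mathcal N$ with at most $5^d$ points. With the probability stated in the theorem, none of the events $E_w$, $w\in\mathcal N$, occurs. Assume this from now on.

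Given $\theta\ne0$, choose $w\in\mathcal N$ with $w^\top\theta\ge\|\theta\|/2$. The point $\theta/(w^\top\theta)\in A_w$ lies outside more than $mp_r/12$ of the sets $C_j$. For each such $j$, homogeneity and $(\mathrm A_\varepsilon)$ give
$$Q^\theta(z(\tau_{2j-1}))-\underline Q^\theta(x(\tau_{2j}))\ \ge\ \Big(\frac r2-2\varepsilon\Big)\|\theta\|\ \ge\ \frac r4\|\theta\|.$$

The time intervals $[\tau_{2j-1},\tau_{2j})$ are disjoint. If $N\ge\tau_{2m}$ and $\theta\in\Theta_N$, then summing over these $j$ and applying (3) and (2) gives
$$\frac{mp_r}{12}\cdot\frac r4\,\|\theta\|\ \le\ \sum_{k=0}^{N-1}e_k(\theta)\ \le\ N(\mathrm{Tol}+\bar c_N),$$
which is the stated bound. ∎
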